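# Thompson sampling for locally observable partial monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Thompson sampling in finite stochastic partial monitoring games, where the learner sees a feedback symbol in place of its loss. Thompson sampling ignores how informative an action is, and for some priors it fails even in locally observable games. We analyze the unmodified algorithm, with the exact posterior, for any prior whose density is bounded above and below. Its regret is $\tilde O(\sqrt T)$, uniformly over outcome distributions bounded away from the boundary of the simplex, if and only if any two neighboring actions can be compared using their own feedback. For non-degenerate games this condition is local observability. Under strong local observability the regret on a fixed instance is logarithmic, as conjectured by Tsuchiya et al. (2020). Under local observability alone, a fixed instance can have regret $\tilde\Omega(\sqrt T)$ in the interior of the simplex and $\tilde\Omega(T)$ on its boundary. Our proof adapts the path argument that Balagopalan et al. (2026) gave for inverse gap weighting.

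## 1 Introduction

A finite stochastic partial monitoring (PM) game (Bartók et al., 2011) has $k$ actions and $d$ outcomes. It is described by a known loss matrix $L\in[0,1]^{k\times d}$, with rows $L_a$, and a known feedback matrix $\Phi\in[m]^{k\times d}$. In round $t$ the learner picks an action $A_t$, and an outcome $O_t$ is drawn independently from an unknown distribution $q^*$. The learner is shown only the symbol $\sigma_t=\Phi_{A_tO_t}$. Its regret on the instance $q^*$ is

$$\mathrm{Reg}_T(q^*)=\mathbb E\sum_{t=1}^T\Big(L_{A_t}q^*-\min_aL_aq^*\Big).$$

Thompson sampling (TS) draws an outcome distribution from the posterior and plays the best action for it. It performs well in PM experiments (Vanchinathan et al., 2014; Tsuchiya et al., 2020), although it never asks whether an action is informative. Two examples show what can go wrong.

**Example 1: label-efficient prediction.** The learner either predicts a binary label and sees nothing, or pays to see the label:

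$$L=\begin{pmatrix}0&1\\1&0\\1/4&1/4\end{pmatrix},\qquad \Phi=\begin{pmatrix}1&1\\1&1\\1&2\end{pmatrix}.$$

If the prior is supported on the two deterministic labels, TS never plays the third action and has linear regret (Lattimore and Szepesvári, 2019).

**Example 2: a bottleneck.** A smooth prior does not remove the difficulty. Take outcomes $0,1,2$ and actions $a_1,\dots,a_4$, with

$$L=\begin{pmatrix}1/2&0&1\\1/2&1&0\\0&1&1\\1&0&0\end{pmatrix},\qquad \Phi=\begin{pmatrix}1&2&2\\1&2&2\\1&2&3\\1&2&3\end{pmatrix}.$$

The regions where the four actions are optimal meet at $(\frac12,\frac14,\frac14)$. Suppose $q^*_0=\frac12$. Playing $a_1$ or $a_2$ does not reveal which of the two is better. It only squeezes the posterior onto the line $q_0=\frac12$, where $a_3$ and $a_4$ are optimal at a single point. The longer TS runs, the less likely it is to play the actions it needs.

Both games are locally observable, so their minimax regret is $\tilde\Theta(\sqrt T)$. Games that are not locally observable have minimax regret $\Omega(T^{2/3})$ (Bartók et al., 2011).

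**Related work: exploration in locally observable games.** Most algorithms that attain the $\sqrt T$ rate consult the feedback structure when they choose an action (Bartók et al., 2012; Kirschner et al., 2020; Lattimore and Szepesvári, 2020). Lattimore and Szepesvári (2019) repair TS with a water-transfer operator, which moves probability along paths of neighboring actions.

Balagopalan et al. (2026) found that inverse gap weighting, a bandit rule, needs no such repair. They chain loss differences along a path of neighbors on which the estimated loss decreases, and observe that the rule already gives every action on this path enough probability.

Less is known about TS itself. Tsuchiya et al. (2020) show how to sample from the exact posterior. Their $O(\log T)$ bound, however, concerns a linear-Gaussian version of the game. It also assumes strong local observability, which both examples above violate. They leave open the regret of the exact posterior in the discrete game, which they conjecture to be logarithmic, and the worst-case regret of TS.

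We therefore ask: does unmodified TS attain the $\sqrt T$ rate in locally observable games? The answer is yes in the interior of the simplex, and no on its boundary.

**Contributions.** (1) We prove an $\tilde O(\sqrt T)$ bound for TS in every non-degenerate locally observable game, uniformly over instances bounded away from the boundary, and we characterize the games where such a bound holds. To our knowledge this is the first frequentist guarantee for exact TS in this class. (2) We prove logarithmic regret under strong local observability. Under local observability we prove polylogarithmic regret for almost every instance. (3) We give lower bounds showing that neither "almost every" nor the restriction to the interior can be removed.

## 2 Preliminaries

**Basic notation.** We write $\Delta(d)$ for the simplex and $\Delta_\theta=\{q\in\Delta(d):\min_oq_o\ge\theta\}$ for $\theta>0$. Interiors and volumes refer to the affine hull of $\Delta(d)$, with $\mathrm{vol}\,\Delta(d)=1$. The gap of action $a$ under $q$ is $g_a(q)=L_aq-\min_bL_bq$, which is convex in $q$. We assume $d\ge2$ and $T\ge3$. Unless stated otherwise, $C$ denotes a constant that depends on the game and the prior and may change between lines.

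**Signal matrix.** The matrix $S_a$ has one row for each symbol that $a$ can produce, with entries $S_a[\sigma,o]=\mathbb 1\{\Phi_{ao}=\sigma\}$. The feedback of $a$ has law $\mu_a=S_aq^*$. Note that $\|S_av\|_1\le\|v\|_1$, and that $\mu_a\ge\theta$ entrywise when $q^*\in\Delta_\theta$.

### 2.1 Structure of partial monitoring games

The *cell* of $a$ is the polytope $\mathcal C_a=\{q\in\Delta(d):g_a(q)=0\}$. Actions with full-dimensional cells are *Pareto optimal*. They form a set $\Pi$, and their cells cover $\Delta(d)$. Two of them are *neighbors* if their cells meet in dimension $d-2$. A game is *non-degenerate* if every action outside $\Pi$ has an empty cell.

**Assumption 2.1.** The rows of $L$ are distinct.

Almost every $q$ then has a unique optimal action $a(q)\in\Pi$. Each $c\in\Pi$ is uniquely optimal in the interior of its cell. We fix points $z_c\in\mathcal C_c$ and a margin $\eta\in(0,1]$ such that $(L_b-L_c)z_c\ge\eta$ for all $c\in\Pi$ and $b\ne c$.

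### 2.2 Observability

**Definition 2.1.** A pair $(a,b)$ is *observable* if $L_a-L_b=\omega^\top S_a+\omega'^\top S_b$ for some witness vectors $\omega,\omega'$. A game is *neighbor-observable* if every pair of neighbors is observable. It is *strongly locally observable* if every pair of actions is observable.

For non-degenerate games, neighbor-observability is the usual local observability (Lattimore and Szepesvári, 2020). Our upper bounds do not need non-degeneracy. We fix witnesses for all observable pairs and let $W\ge1$ bound their entries in absolute value. For every such pair and every $v\in\mathbb R^d$,

$$|(L_a-L_b)v|\le W\big(\|S_av\|_1+\|S_bv\|_1\big).\tag{1}$$

### 2.3 Thompson sampling

> **Algorithm 1: Thompson sampling**
>
> **Parameter:** a prior density $\pi$ on $\Delta(d)$.
>
> For $t=1,2,\dots$:
> 1. Draw $q_t$ from the posterior $\pi_t(q)\propto\pi(q)\prod_{s<t}(S_{A_s}q)_{\sigma_s}$.
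> 2. Play $A_t=a(q_t)$ and observe $\sigma_t$.

Action $c$ is played with probability $p_{t,c}=\pi_t(\mathcal C_c)$. Only Pareto optimal actions are played, almost surely.

**Assumption 2.2.** The ratio $\kappa=\sup\pi/\inf\pi$ is finite.

This covers the uniform prior and Gaussian priors restricted to the simplex. Assumptions 2.1 and 2.2 hold throughout.

## 3 Regret of Thompson sampling in partial monitoring

Our main result is the following bound. The algorithm knows neither $T$ nor $\theta$. Put $\nu=k(m+2)+d+2$.

**Theorem 3.1 (Worst-case regret).** *In a neighbor-observable game, for every $\theta>0$ and $q^*\in\Delta_\theta$,*

$$\mathrm{Reg}_T(q^*)\le C\,\theta^{-d}\sqrt T\,(\log T)^{\nu}.$$

The proof is in Appendix C.2. The hypothesis on the game is also necessary, as we show in Appendix D.1.

**Proposition 3.2.** *If a game is not neighbor-observable, then $\sup_{q^*\in\Delta_\theta}\mathrm{Reg}_T(q^*)=\Omega(T^{2/3})$ for some $\theta>0$.*

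### 3.1 Regret on a fixed instance

In the next two theorems, the constants hidden by $O(\cdot)$ may depend on $q^*$.

**Theorem 3.3 (Strongly locally observable games).** *Let $q^*\in\Delta(d)$ have a unique optimal action $a^*$. If $(a^*,b)$ is observable for every $b\in\Pi$, and in particular if the game is strongly locally observable, then*

$$\mathrm{Reg}_T(q^*)\le56\,W^2d\sum_{b\in\Pi\setminus\{a^*\}}\frac{\log T}{g_b(q^*)}+O\big(\sqrt{\log T}\big).$$

This confirms the conjecture of Tsuchiya et al. (2020) in the class of games they analyze. It includes instances on the boundary.

**Theorem 3.4 (Almost every instance).** *In a neighbor-observable game, $\mathrm{Reg}_T(q^*)=O((\log T)^\nu)$ for Lebesgue-almost every $q^*$.*

The proofs are in Appendices C.3 and C.4.

### 3.2 Inverse gap weights along a segment

We now explain the idea behind Theorem 3.1. A segment between two outcome distributions passes through a path of neighboring cells. Some of these cells may be very thin. However, each action on the path is *nearly* optimal on a fraction of the segment that has the form of an inverse gap weight.

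For $y,y'\in\Delta(d)$ and $\epsilon>0$, put

$$y_s=(1-s)y+sy',\qquad\lambda_c=\big|\{s\in[0,1]:g_c(y_s)\le\epsilon\}\big|.$$

**Lemma 3.5 (Path inequality).** *For almost every $(y,y')$, there is a path of neighbors from $a(y)$ to $a(y')$ on which every action $c$ satisfies*

$$\lambda_c\ge\frac1{1+\delta/\epsilon},\qquad\text{where }\delta=g_{a(y)}(y')+g_{a(y')}(y).$$

*If the game is neighbor-observable, then*

$$g_{a(y)}(y')\le\epsilon+\frac{4kW^2}{\epsilon}\sum_{c\in\Pi}\lambda_c\,\|S_c(y'-y)\|_1^2.\tag{2}$$

We take $y$ to be the posterior sample and $y'$ to be a random point near $q^*$. It remains to compare the average of $\lambda_c$ with the probability that TS plays $c$.

Fix a round $t\le T$. Let $N_a$ count the earlier plays of $a$, and let $\hat\mu_a$ be the empirical law of their symbols. Define

$$f(q)=\prod_{s<t}\frac{(S_{A_s}q)_{\sigma_s}}{(S_{A_s}q^*)_{\sigma_s}},\qquad Z=\sum_aN_a\,\mathrm{KL}(\hat\mu_a,\mu_a),$$

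$$\|v\|_t^2=\|v\|_1^2+\sum_aN_a\|S_av\|_1^2.$$

Terms with $N_a=0$ are zero. We add a subscript $t$ when the round varies. Let $B_x$ be the $\|\cdot\|_t$-ball of radius $x$ around $q^*$ in the affine hull of $\Delta(d)$, and put $R=\sqrt{14d\log T}$. Call the round *typical* if $Z\le2\log T$.

**Definition 3.1 (Tolerance).** A round is *$(\epsilon,M)$-tolerant* if, for every $c\in\Pi$,

$$\int_{\{q\in B_R\cap\Delta(d):\ g_c(q)\le\epsilon\}}f\ \le\ M\int_{\mathcal C_c}f.$$

In a tolerant round, an action that is often nearly optimal under the posterior is also often optimal. Away from the boundary, $T$ observations cannot detect a shift much smaller than $T^{-1/2}$. This gives tolerance at that scale.

**Lemma 3.6.** *If $q^*\in\Delta_\theta$, every typical round is $(\epsilon,M)$-tolerant with $\epsilon=\eta\theta/(2R\sqrt T)$ and $M=e^52^{d-1}$.*

The likelihood $f$ is log-concave, so it is no smaller inside a segment than at the worse endpoint. This lets us transfer the weights of Lemma 3.5 to TS.

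**Lemma 3.7 (One round).** *Suppose the game is neighbor-observable and $q^*\in\Delta_\theta$. In a typical $(\epsilon,M)$-tolerant round, conditionally on the history,*

$$\mathbb E\big(g_{A_t}(q^*)-\epsilon\big)_+\le\frac{e\kappa}T+C\,\frac{M\,e^ZR^{2d}}{\epsilon\,\theta^{d-1}}\sum_{c\in\Pi}\frac{p_{t,c}}{1+N_c}.$$

The three lemmas are proved in Appendix C.1. The factor $e^Z$ arises because the posterior is not inflated. Over typical rounds it costs only a power of $\log T$ in expectation.

## 4 Lower bounds

The following results are proved in Appendix D.2.

**Theorem 4.1.** *Run TS with the uniform prior.*

*(a) In Example 2, the instance $q^*=(\frac12,\frac38,\frac18)$ has a unique optimal action, and $\mathrm{Reg}_T(q^*)=\Omega(\sqrt T/\log^2T)$.*

*(b) There is a non-degenerate locally observable game with $k=d=3$, and a boundary instance with a unique optimal action, such that $\mathrm{Reg}_T(q^*)=\Omega(T/\log^2T)$.*

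*(c) For every $d\ge4$, there is a strongly locally observable game with two actions and $d$ outcomes such that $\sup_{q^*\in\Delta(d)}\mathrm{Reg}_T(q^*)=\Omega(T^{1-1/(d-2)})$.*

By (a), Theorem 3.1 is tight up to logarithms on a single instance, and Theorem 3.4 cannot be extended to all interior instances. By (b) and (c), the restriction to $\Delta_\theta$ in Theorem 3.1 is needed, even under strong local observability.

## 5 Conclusion and future work

On instances bounded away from the boundary, unmodified TS attains the $\sqrt T$ rate, up to logarithms, exactly in neighbor-observable games. On the boundary its regret can be nearly linear.

Our bounds concern the dependence on $T$ for a fixed game. The constant in Theorem 3.1 is exponential in $d$, and the power of the logarithm depends on the game. We do not know whether that power can be made universal. The exact rate of TS in games that are not neighbor-observable also remains open.

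# Appendix

## A Additional discussion of related work

### A.1 Water transfer and inverse gap weighting

Chaining witnesses along a path of decreasing loss goes back to Lattimore and Szepesvári (2019). Their modified sampler handles arbitrary priors, and its bound does not involve a geometric margin such as $\eta$.

From Balagopalan et al. (2026) we take the idea that a bandit rule may cover these paths without modification, so that the paths appear only in the analysis. Inequality (2) is our counterpart of their coverage bound. Their argument uses that the probability of an action is monotone in its estimated loss, which is false for TS. We use log-concavity and tolerance in its place.

### A.2 Frequentist analyses of Thompson sampling

In linear bandits, the standard frequentist analysis inflates the posterior (Agrawal and Goyal, 2013b). Without inflation, the regret can be linear over horizons exponential in the dimension (Hamidi and Bayati, 2020). The proof of Theorem 3.3 charges bad rounds to plays of the optimal action, as in Agrawal and Goyal (2013a). That analysis relies on independent posteriors across actions, which PM games do not have.

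## B Estimates for the likelihood

**Lemma B.1.** *Fix a round $t\le T$.*

*(i) The function $f$ is log-concave on $\Delta(d)$, with $f(q^*)=1$ and $f\le e^Z$. Moreover,*

$$\sum_aN_a\|S_a(q-q^*)\|_1^2\le8Z-4\log f(q).\tag{3}$$

*(ii) If the round is typical, then $\pi_t(\Delta(d)\setminus B_R)\le e\kappa/T$.*

*For (iii) and (iv), let the round be typical and $q^*\in\Delta_\theta$. Put $r=\theta/(2R)$ and $w=r/\sqrt T$.*

*(iii) $B_r\subseteq\Delta(d)$, and $f\ge1/e$ on $B_r$.*

*(iv) For $q\in B_R\cap\Delta(d)$ and $z\in\Delta(d)$, we have $f((1-w)q+wz)\ge e^{-5}f(q)$.*

*Proof.* (i) The function $f$ is a product of nonnegative linear functions, and

$$\log f(q)=Z-\sum_aN_a\mathrm{KL}(\hat\mu_a,S_aq).$$

The triangle inequality and Pinsker's inequality give

$$\|S_aq-\mu_a\|_1^2\le4\,\mathrm{KL}(\hat\mu_a,\mu_a)+4\,\mathrm{KL}(\hat\mu_a,S_aq).$$

Multiplying by $N_a$ and summing proves (3).

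(ii) For $q\in\Delta(d)\setminus B_R$, inequality (3) gives $14d\log T<4+16\log T-4\log f(q)$. Hence $f(q)\le T^{-d}$. To bound the normalizing constant, we shrink the simplex as in Blum and Kalai (1999). The set $(1-\frac1T)q^*+\frac1T\Delta(d)$ has volume $T^{1-d}$, and on it $f\ge(1-\frac1T)^{T-1}\ge1/e$. So $\int f\ge T^{1-d}/e$, and the claim follows.

For the remaining parts we use two facts. First, $\sum_aN_a\|\hat\mu_a-\mu_a\|_1^2\le2Z\le R^2$. Second, $\log(1+x)\ge x-x^2$ for $x\ge-\frac12$. So if a vector $x$ has entries at least $-\frac12$ and mean zero under a distribution $\mu$, then

$$\sum_\sigma\hat\mu_{a\sigma}\log(1+x_\sigma)\ge-\|\hat\mu_a-\mu\|_1\|x\|_\infty-\|x\|_\infty^2.\tag{4}$$

(iii) Let $q^*+v\in B_r$. Then $\|v\|_1\le\theta/2$, so $q^*+v\in\Delta(d)$. Apply (4) with $\mu=\mu_a$ and $x_\sigma=(S_av)_\sigma/\mu_{a\sigma}$. Here $\|x\|_\infty\le\|S_av\|_1/\theta\le\frac12$. Summing with weights $N_a$ and using Cauchy–Schwarz gives

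$$\log f(q^*+v)\ge-Rr/\theta-r^2/\theta^2\ge-1.$$

(iv) We may assume $f(q)>0$. Action $a$ changes $\log f$ by $N_aD_a$, where

$$D_a=\sum_{\sigma:\hat\mu_{a\sigma}>0}\hat\mu_{a\sigma}\log(1+x_\sigma),\qquad x_\sigma=w\Big(\frac{(S_az)_\sigma}{(S_aq)_\sigma}-1\Big)\ge-w.$$

If $S_aq\ge\theta/2$ entrywise, then $\|x\|_\infty\le2w/\theta$, and we apply (4) with $\mu=S_aq$. Otherwise $\|S_aq-\mu_a\|_1\ge\theta/2$, and we use $D_a\ge\log(1-w)\ge-2w$. In both cases,

$$D_a\ge-\frac{4w}\theta\big(\|\hat\mu_a-\mu_a\|_1+\|S_aq-\mu_a\|_1\big)-\frac{4w^2}{\theta^2}.$$

Since $\sum_aN_a\le T$, Cauchy–Schwarz gives $\sum_aN_aD_a\ge-8wR\sqrt T/\theta-4w^2T/\theta^2\ge-5$. ∎

## C Analysis of Thompson sampling

### C.1 Proofs for Section 3.2

*Proof of Lemma 3.5.* Let $E$ be the union of the sets $\mathcal C_a\cap\mathcal C_b$ over distinct $a,b\in\Pi$ that are not neighbors. Each has dimension at most $d-3$. If $y$ has a unique optimal action, then $y\notin E$. The points $y'$ for which $[y,y']$ meets $E$ then lie in finitely many affine spaces of dimension at most $d-2$. So for almost every pair, the segment avoids $E$ and both endpoints have unique optimal actions.

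The function $\phi(s)=\min_aL_ay_s$ is concave and piecewise linear. For each maximal linear piece, in order, choose an action in $\Pi$ that is optimal on it. This gives $c_0=a(y),c_1,\dots,c_j=a(y')$. Consecutive actions are both optimal at a point outside $E$, so they are neighbors. Put $v=y'-y$. The slopes $L_{c_i}v$ strictly decrease, so the $c_i$ are distinct. The total decrease is

$$(L_{c_0}-L_{c_j})v=\delta.$$

Each function $s\mapsto g_{c_i}(y_s)=L_{c_i}y_s-\phi(s)$ is therefore $\delta$-Lipschitz, and it vanishes somewhere in $[0,1]$. Hence

$$\lambda_{c_i}\ge\min(1,\epsilon/\delta)\ge\epsilon/(\epsilon+\delta).$$

If the game is neighbor-observable, summing (1) along the path gives $\delta\le2W\sum_i\|S_{c_i}v\|_1$. By Cauchy–Schwarz,

$$\delta-\epsilon\le\frac{\delta^2}{\epsilon+\delta}\le\frac{4kW^2}{\epsilon+\delta}\sum_i\|S_{c_i}v\|_1^2\le\frac{4kW^2}\epsilon\sum_i\lambda_{c_i}\|S_{c_i}v\|_1^2.$$

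Since $g_{a(y)}(y')\le\delta$, this proves (2). ∎

*Proof of Lemma 3.6.* Let $w$ be as in Lemma B.1, so that $\epsilon=w\eta$. If $g_c(q)\le\epsilon$, then $\tilde q=(1-w)q+wz_c$ satisfies

$$(L_b-L_c)\tilde q\ge-(1-w)\epsilon+w\eta>0\qquad\text{for all }b\ne c.$$

Thus $\tilde q\in\mathcal C_c$. The map $q\mapsto\tilde q$ is injective and has Jacobian $(1-w)^{d-1}\ge2^{1-d}$. By Lemma B.1(iv), $f(\tilde q)\ge e^{-5}f(q)$ on $B_R\cap\Delta(d)$. A change of variables finishes the proof. ∎

*Proof of Lemma 3.7.* Let $y=q_t$, and let $y'$ be independent and uniform on $B_r$. The mean of $y'$ is $q^*$, and gaps are convex. Jensen's inequality and (2) give, for almost every $y$,

$$\big(g_{a(y)}(q^*)-\epsilon\big)_+\le\frac{4kW^2}\epsilon\sum_{c\in\Pi}\mathbb E_{y'}\big[\lambda_c\|S_c(y'-y)\|_1^2\big].$$

Gaps are at most $1$, so by Lemma B.1(ii) the event $y\notin B_R$ contributes at most $e\kappa/T$ to the expectation of the left side. For $y\in B_R$,

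$$\|S_c(y'-y)\|_1^2\le\frac{\|y'-y\|_t^2}{1+N_c}\le\frac{4R^2}{1+N_c}.$$

We have $2R/r=4R^2/\theta$. By Fubini's theorem, it therefore suffices to show that for every $s\in[0,1]$,

$$\mathbb P\big(y\in B_R,\ g_c(y_s)\le\epsilon\big)\le\kappa Me^{Z+1}(2R/r)^{d-1}p_{t,c}.\tag{5}$$

Let $h$ equal $f$ on $\{q\in B_R\cap\Delta(d):g_c(q)\le\epsilon\}$ and zero elsewhere. For $y\in B_R\cap\Delta(d)$ and $y'\in B_r$, the point $y_s$ lies in $B_R\cap\Delta(d)$. By Lemma B.1(i) and (iii),

$$f(y_s)\ge\min\{f(y),1/e\}\ge e^{-Z-1}f(y).$$

So the left side of (5) is at most

$$\frac{e^{Z+1}\sup\pi}{\mathrm{vol}(B_r)\int\pi f}\int_{B_R}\int_{B_R}h\big((1-s)y+sy'\big)\,dy\,dy'.$$

One of $s$ and $1-s$ is at least $\frac12$. Integrating first over the corresponding variable bounds the double integral by $2^{d-1}\mathrm{vol}(B_R)\int h$. Tolerance gives $\int h\le M\int_{\mathcal C_c}f$. Since $\mathrm{vol}(B_R)/\mathrm{vol}(B_r)=(R/r)^{d-1}$, inequality (5) follows. ∎

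### C.2 Proof of Theorem 3.1

Let $I_t$ be the indicator that round $t$ is typical, and put $G=\min\{T^2,\max_{t\le T}e^{Z_t}\}$. Lemma E.2 gives $\mathbb EG\le C(\log T)^{k(m+2)}$. By Markov's inequality,

$$\mathbb E\sum_{t\le T}(1-I_t)\le T\cdot\mathbb EG/T^2\le C.\tag{6}$$

The quantities $I_t$, $Z_t$ and $N_{t,c}$ are determined before round $t$. Therefore

$$\begin{aligned}\mathbb E\sum_{t\le T}I_te^{Z_t}\sum_c\frac{p_{t,c}}{1+N_{t,c}}&=\mathbb E\sum_{t\le T}\frac{I_te^{Z_t}}{1+N_{t,A_t}}\\&\le k(1+\log T)\,\mathbb EG\le C(\log T)^{k(m+2)+1}.\end{aligned}$$

Suppose all typical rounds are $(\epsilon,M)$-tolerant, for deterministic $\epsilon$ and $M$. Summing Lemma 3.7 and using (6), we obtain

$$\mathbb E\sum_{t\le T}\big(g_{A_t}(q^*)-\epsilon\big)_+\le C+\frac{CM}{\epsilon\,\theta^{d-1}}(\log T)^{\nu-1}.\tag{7}$$

Take $\epsilon$ and $M$ from Lemma 3.6, and add $\epsilon T\le\sqrt T$ to both sides. ∎

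### C.3 Proof of Theorem 3.3

In this proof, constants may depend on $q^*$. Let $g=\min_{b\ne a^*}g_b(q^*)$, $\rho=g/2$ and $\xi=g/(2W)$. Define

$$D=\{q\in\Delta(d):\|S_{a^*}(q-q^*)\|_1\ge\xi\}.$$

Let $X$ be the number of rounds $t\le T$ with $A_t\ne a^*$. Let $Y$ be the expected number of rounds $t\le T$ with $q_t\in D$.

**Samples outside $D$.** By (6) and Lemma B.1(ii), the expected number of rounds with $q_t\notin B_R$ is $O(1)$. Neither result needs $q^*$ to be interior. Suppose $q_t\in B_R\setminus D$ and $A_t=b\ne a^*$. By (1),

$$g_b(q^*)\le(L_b-L_{a^*})(q^*-q_t)\le W\|S_b(q_t-q^*)\|_1+g/2.$$

Hence $1+N_{t,b}\le4W^2R^2/g_b(q^*)^2$, which also bounds the number of such rounds. It follows that

$$\mathrm{Reg}_T(q^*)\le\sum_{b\in\Pi\setminus\{a^*\}}\frac{4W^2R^2}{g_b(q^*)}+Y+C,\qquad\mathbb EX\le C\log T+Y.\tag{8}$$

**Samples in $D$.** For $q\in D$, inequality (3) gives $\log f(q)\le2Z-N_{a^*}\xi^2/4$. Also $\log f(q)\le Z$. Average these two bounds with weights $\rho$ and $1-\rho$. With $\alpha=\rho(1-\rho)\xi^2/4$, we get

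$$f(q)^{1-\rho}\le F_t:=\exp\big((1-\rho^2)Z_t-\alpha N_{t,a^*}\big).$$

The point $\tilde q=(1-\rho)q^*+\rho q$ lies in $\mathcal C_{a^*}$, because $(1-\rho)g-\rho\ge0$. Log-concavity gives $f(\tilde q)\ge f(q)^\rho$, so $f(q)\le F_tf(\tilde q)$ on $D$. Changing variables gives

$$\pi_t(D)\le\kappa\rho^{1-d}F_t\,p_{t,a^*},\qquad\text{and so}\qquad Y\le C\,\mathbb E\sum_{t\le T}F_t\,\mathbb 1\{A_t=a^*\}.$$

Let $V$ be as in Lemma E.2. Every $b\ne a^*$ has $N_{t,b}\le X$. Among the rounds with $A_t=a^*$, each value of $N_{t,a^*}$ occurs at most once. Therefore

$$\sum_{t\le T}F_t\,\mathbb 1\{A_t=a^*\}\le e^{(1-\rho^2)V}\log^{2k}(X+e)\sum_{n\ge0}e^{-\alpha n}\log^2(n+e).$$

The series converges. Apply Hölder's inequality with exponents $1+\rho^2$ and $p=1+\rho^{-2}\ge2$. Lemma E.2 gives $\mathbb Ee^{(1-\rho^4)V}<\infty$, and $\log^{2kp}(X+e)\le C(1+X)$. Hence

$$Y\le C\sqrt{1+\mathbb EX}.$$

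Together with (8), this gives $\mathbb EX=O(\log T)$ and $Y=O(\sqrt{\log T})$. Substituting $R^2=14d\log T$ in (8) proves the theorem. ∎

### C.4 Proof of Theorem 3.4

For $H\subseteq[k]$, write $S_Hq=(S_aq)_{a\in H}$. For $c\in\Pi$, the polytope $S_H\mathcal C_c$ has the same dimension as $S_H\Delta(d)$, so the preimage of its relative boundary is a null set. Fix $q^*$ outside these finitely many null sets, with full support and a unique optimal action.

A linear map sends the interior of $\mathcal C_c$ onto the relative interior of its image. Hence there are $\eta',\xi>0$ such that each pair $(H,c)$ satisfies one of the following:

1. Some $z\in\Delta(d)$ has $S_Hz=S_Hq^*$ and $(L_b-L_c)z\ge\eta'$ for all $b\ne c$.
2. No $q\in\Delta(d)$ has both $g_c(q)\le\xi$ and $\|S_a(q-q^*)\|_1\le\xi$ for all $a\in H$.

The first holds if $S_Hq^*\in S_H\mathcal C_c$. Otherwise the second holds by compactness.

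Put $w=R^{-2}$ and $\epsilon=w\eta'$. Take $T$ so large that $\epsilon\le\xi$ and every positive gap at $q^*$ is at least $2\epsilon$. Fix a typical round and $c\in\Pi$, and let $H=\{a:N_a\ge R^2/\xi^2\}$. Every $q\in B_R$ has $\|S_a(q-q^*)\|_1\le\xi$ for $a\in H$. So in case 2, the set on the left of Definition 3.1 is empty.

In case 1, the map $q\mapsto\tilde q=(1-w)q+wz$ sends that set into $\mathcal C_c$, as in Lemma 3.6. Write $f=f_1f_2$, where $f_1$ collects the factors from actions in $H$. The function $f_1$ is log-concave, at most $e^Z$, and equal to $1$ at $z$. Hence

$$f_1(\tilde q)\ge f_1(q)^{1-w}\ge e^{-wZ}f_1(q)\ge f_1(q)/e.$$

The function $f_2$ has at most $kR^2/\xi^2$ factors, and each is multiplied by at least $1-w$. So $f_2(\tilde q)\ge e^{-2k/\xi^2}f_2(q)$.

The round is therefore $(\epsilon,M)$-tolerant with $M=2^{d-1}e^{1+2k/\xi^2}$. Now apply (7) with $\theta=\min_oq^*_o$, and use $g_a(q^*)\le2(g_a(q^*)-\epsilon)_+$. ∎

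## D Proofs of the lower bounds

Throughout this appendix $T$ is large.

### D.1 Proof of Proposition 3.2

We use the two-point argument of Bartók et al. (2011). Let $(a,b)$ be a pair of neighbors that is not observable. Then some $v$ has $S_av=S_bv=0$ and $(L_a-L_b)v=1$. Since $S_av=0$, the entries of $v$ sum to zero.

Take $q^0$ in the relative interior of $\mathcal C_a\cap\mathcal C_b$. It is an interior point of $\mathcal C_a\cup\mathcal C_b$, so it has full support and lies in no other full-dimensional cell. The points $q^\pm=q^0\pm T^{-1/3}v$ thus lie in a fixed $\Delta_\theta$. At both points, the gaps of the actions in $\Pi\setminus\{a,b\}$ exceed a positive constant.

Suppose $\mathrm{Reg}_T(q^+)\le\alpha T^{2/3}$. Under $q^+$, action $b$ is then played more than $T/2$ times with probability at least $1-2\alpha$. Since TS plays only actions in $\Pi$, it makes at most $C\alpha T^{2/3}$ plays outside $\{a,b\}$ in expectation. Only these plays distinguish $q^+$ from $q^-$, and each contributes at most $CT^{-2/3}$ to the relative entropy between the two laws of the history.

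For a small constant $\alpha$, Pinsker's inequality shows that under $q^-$ too, $b$ is played more than $T/2$ times with probability at least $\frac12$. Hence $\mathrm{Reg}_T(q^-)\ge T^{2/3}/4$. ∎

### D.2 Proof of Theorem 4.1

In all three games, each action either reveals the outcome or reveals only whether it equals $0$. Under the uniform prior, $q_0$ is independent of the conditional law of a nonzero outcome. The likelihood factorizes, so the two remain independent under every posterior. For $d=3$ put $u=q_1/(q_1+q_2)$. The priors are $q_0\sim\mathrm{Beta}(1,2)$ and $u\sim\mathrm{Unif}[0,1]$.

**Part (a).** The expected losses of $a_1,a_2$ are $\frac12\mp(1-q_0)(u-\frac12)$. Those of $a_3,a_4$ are $\frac12\mp(q_0-\frac12)$. All four cells are two-dimensional, and every pair of neighbors contains a revealing action. So the game is non-degenerate and locally observable. At $q^*$, every action other than $a_1$ has gap at least $\frac18$.

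Generate the revealed nonzero outcomes from an i.i.d. list drawn in advance, independently of which rounds have outcome $0$. Suppose the first $n$ entries contain $n_2$ twos. After these entries, the posterior probability of $u<\frac12$ is

$$\rho_n=\mathbb P\big(\mathrm{Bin}(n+1,\tfrac12)\le n_2\big).$$

In particular $\rho_0=\frac12$ and $\rho_{n+1}\ge\rho_n/2$. The posterior density of $u$ at $\frac12+s$ is at most

$$(n+1)\binom n{n_2}2^{-n}e^{2n|s|}\le2(n+1)\rho_ne^{2n|s|}.\tag{9}$$

Let $\rho=T^{-1/2}\log^{-2}T$, and let $\tau$ be the first $n$ with $\rho_n\le\rho$. Then $\tau\ge\frac12\log T$, and $\rho_n\ge\rho/2$ for all $n\le\tau$. Since $n_2/n\to\frac14$, Hoeffding's inequality gives a constant $C_1\ge1$ such that $\tau\le C_1\log T$ with probability $1-o(1)$. Condition on a list with this property. We show that entry $\tau+1$ is revealed by time $T$ with probability $o(1)$.

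The law of the value $q_0$ sampled in round $t$ does not depend on the list. Hoeffding's inequality, applied to the number of zeros and then to the beta posterior through its binomial tail formula, gives

$$\mathbb P\big(|q_0-\tfrac12|>x\big)\le Ce^{-tx^2/C}.$$

Set $x_t=1/(32C_1)$ for $t\le\log^4T$, and $x_t=C_2\sqrt{\log T/t}$ afterwards, with $C_2$ a large constant. With probability $1-o(1)$, we have $|q_0-\frac12|\le x_t\le\frac14$ in every round $\tau<t\le T$. In such a round, a revealing action is played only if $|u-\frac12|\le4x_t$.

By (9), the probability that this happens while exactly $\tau$ entries are known is at most

$$\sum_{t\le T}16(\tau+1)\rho\,x_te^{8\tau x_t}\le C\rho\,T^{1/4}\log^5T+C\rho\sqrt T\log^{3/2}T=o(1).$$

So with probability $1-o(1)$, at most $\tau$ entries are revealed. While this holds, TS samples $u<\frac12$, and hence avoids $a_1$, with probability at least $\rho/2$ per round. The regret is $\Omega(\rho T)$.

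**Part (b).** In Example 2, replace $a_3$ and $a_4$ by one revealing action with losses $(0,\frac12,\frac12)$. This action is optimal exactly when

$$|2u-1|\le\zeta:=q_0/(1-q_0).$$

All three cells are two-dimensional, and those of $a_1$ and $a_2$ meet only at $(0,\frac12,\frac12)$. So the game is non-degenerate and locally observable. Take $q^*=(0,1,0)$, where every action other than $a_1$ has gap at least $\frac12$.

In round $t$ the posterior of $q_0$ is $\mathrm{Beta}(1,t+1)$. Hence $\mathbb E(1+\zeta)^j=(t+1)/(t+1-j)$ for $j\le t$. After $n$ revealing plays, $u$ has density $(n+1)u^n$. Another revealing play in round $t>n$ then has probability at most

$$(n+1)2^{-n}\,\mathbb E\big[\zeta(1+\zeta)^n\big]=\frac{(n+1)2^{-n}(t+1)}{(t-n)(t+1-n)}.$$

The sum over $n<t\le T$ is at most $(n+1)2^{-n}(1+n+\log T)$. This is $o(1)$ for $n=\lceil2\log_2\log T\rceil$. So with probability $1-o(1)$, at most $n$ revealing plays occur. While this holds, TS avoids $a_1$ with probability at least $2^{-n-1}$ per round. The regret is $\Omega(T/\log^2T)$.

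**Part (c).** Let $j=d-2\ge2$, and label the outcomes $0,\dots,j+1$. Action $a$ has losses $(0,0,1,\dots,1)$ and reveals the outcome. Action $b$ has losses $(1,0,\dots,0)$ and reveals whether the outcome is $0$. The pair is observable. Take

$$q^*=(\gamma,1-\gamma,0,\dots,0),\qquad\gamma=\alpha T^{-1/j}.$$

Then $b$ has gap $\gamma$.

Until $a$ is played, $(q_2+\dots+q_{j+1})/(1-q_0)$ has posterior $\mathrm{Beta}(j,1)$. Let $i_t\sim\mathrm{Bin}(t-1,\gamma)$ count the zeros before round $t$. The posterior of $q_0$ is $\mathrm{Beta}(1+i_t,\,j+t-i_t)$. If $a$ has not yet been played, it is played in round $t$ with probability

$$P_t=\mathbb E\Big[\min\Big\{1,\frac{q_0}{1-q_0}\Big\}^j\,\Big|\,i_t\Big]\le2^j\,\mathbb E[q_0^j\mid i_t]\le2^j\Big(\frac{i_t+j}t\Big)^j.$$

Thus $\mathbb EP_t\le C(\gamma^j+t^{-j})$. For a small constant $\alpha$ and a large constant $t_0$, Markov's inequality gives $\sum_{t_0<t\le T}P_t\le\frac12$ with probability at least $\frac34$.

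With probability $1-o(1)$ there are no zeros in the first $t_0$ rounds, and then $\prod_{t\le t_0}(1-P_t)$ is a positive constant. So the probability that $a$ is never played, which equals $\mathbb E\prod_{t\le T}(1-P_t)$, is bounded away from zero. The regret is $\Omega(\gamma T)$. ∎

## E Auxiliary lemmata

Let $\hat\mu^{(n)}$ be the empirical law of the first $n$ terms of an i.i.d. sequence with law $\mu$ on at most $m$ symbols. Put $K(n)=n\,\mathrm{KL}(\hat\mu^{(n)},\mu)$ and $K(0)=0$. We use the following theorem of Agrawal (2020): for every $n$ and every $\beta\in[0,1)$,

$$\mathbb Ee^{\beta K(n)}\le(1-\beta)^{-(m-1)}.\tag{10}$$

We make it uniform in $n$ by the reverse-martingale method of Manole and Ramdas (2023).

**Lemma E.1.** *For real $x,z\ge1$,*

$$\mathbb P\Big(\max_{n\le x}K(n)\ge z\Big)\le e^2(1+2\log x)\,z^me^{-z}.$$

*Proof.* Split $[1,x]$ at the powers of $1+1/z$. This gives at most $1+2z\log x$ blocks. Consider a block with smallest integer $n_0$. If $n$ lies in this block and $K(n)\ge z$, then $n_0\mathrm{KL}(\hat\mu^{(n)},\mu)\ge z-1$.

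The sequence $\hat\mu^{(n)}$ is a reverse martingale. By convexity, $\exp(\beta n_0\mathrm{KL}(\hat\mu^{(n)},\mu))$ is a reverse submartingale for $n\ge n_0$. Take $\beta=1-1/z$. Doob's inequality and (10) bound the probability for this block by

$$z^{m-1}e^{-\beta(z-1)}\le z^{m-1}e^{2-z}.$$

A union bound over the blocks completes the proof. ∎

**Lemma E.2.** *For every $q^*\in\Delta(d)$,*

$$\mathbb E\min\Big\{T^2,\max_{t\le T}e^{Z_t}\Big\}\le C(\log T)^{k(m+2)}.$$

*There is also a random variable $V\ge0$, not depending on $T$, such that $\mathbb Ee^{\beta V}<\infty$ for all $\beta<1$ and, for all $t$,*

$$Z_t\le V+2\sum_a\log\log(N_{t,a}+e).$$

*Proof.* Draw in advance an independent i.i.d. list of symbols for each action, and reveal its next entry whenever that action is played. This does not change the law of the history. Then $Z_t=\sum_aK_a(N_{t,a})$, where the processes $K_a$ are independent and each satisfies Lemma E.1.

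Let $G_a=\min\{T^2,\max_{n\le T}e^{K_a(n)}\}\ge1$. By Lemma E.1,

$$\mathbb EG_a\le e+e^2(1+2\log T)\int_1^{2\log T}z^m\,dz\le C(\log T)^{m+2}.$$

The variable in the first claim is at most $\prod_aG_a$, so that claim follows by independence.

For the second claim, put $V_a=\sup_{n\ge0}\{K_a(n)-2\log\log(n+e)\}$ and $V=\sum_aV_a$. Group the integers $n$ according to $2^i\le\log(n+e)<2^{i+1}$. For $z\ge1$, Lemma E.1 gives

$$\mathbb P(V_a>z)\le\sum_{i\ge0}e^2(1+2^{i+2})(z+2i)^m4^{-i}e^{-z}\le Cz^me^{-z}.$$

So $\mathbb Ee^{\beta V_a}<\infty$ for $\beta<1$, and independence gives the same for $V$. ∎
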